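# Joint Versus Pairwise Linear Discrimination with Many Classes: Rigidity, the Minimax Rate, and a Conditional Time–Sample Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Should a $K$-class problem with an ultrahigh dimensional predictor be solved jointly or pair by pair? We study this question under a single assumption: on all of $\mathbb R^p$, the more probable of any two classes is determined by a hyperplane involving at most $s$ features. The distribution of the predictor is arbitrary. We prove that such a system of hyperplanes is rigid, so that the Bayes rule is a limit of rules maximizing $K$ linear scores. The minimax excess risk from $n$ observations is then of order $\min\{1,(Ks\log p/n)^{1/2}\}$ when $s\ge2$ and $p\ge(Ks)^2$. In contrast, for $s=2$ and $p$ a sufficiently large power of $K$, voting among separately trained two-class rules needs nearly $K^2$ observations in the worst case, whatever two-class method is used. A blockwise tournament interpolates between these two sample sizes. Under a hardness hypothesis for sparse noisy linear equations, its trade-off between sample size and computing time has the optimal exponents in the same regime.

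**Keywords:** Distribution-Free Classification; Minimax Excess Risk; Multi-class Linear Discriminant Analysis; Pairwise Voting; Statistical–Computational Trade-off

## 1. INTRODUCTION

Sparse linear discriminant analysis (LDA) is well understood for two normal classes, for which Cai and Zhang (2019) obtained optimal rates. With many classes, the total number of relevant features can be large even though few are needed for any one pair. Pan, Wang and Li (2016) used this pairwise sparsity by fitting one sparse rule per pair and letting the rules vote. They asked whether a pairwise or a joint solution is better in ultrahigh dimensions. Based on their results for normal classes, they expected that essentially any good two-class method would extend optimally in this way. They also examined nonnormal data by simulation.

Later theory for a growing number of classes typically starts from a joint model. Abramovich and Pensky (2019) and Bing, Li and Wegkamp (2024) studied normal classes, and Abramovich, Grinshtein and Levy (2021) obtained minimax rates for sparse multinomial logistic regression. Diakonikolas, Iakovidis and Ma (2026) used pairwise voting to learn multi-class linear rules efficiently when the predictor is marginally normal. The closest distribution-free work is that of Daniely, Sabato and Shalev-Shwartz (2012). They showed that, up to logarithms, pairwise linear voting rules have complexity $pK^2$, while rules maximizing $K$ linear scores have complexity $pK$. They also showed that the first family is strictly richer for large $K$.

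These results leave two questions open. If only the pairwise Bayes rules are known to be sparse and linear, are $K$ or $K^2$ observations needed? If $K$ suffice, can a pairwise method, or any fast method, achieve this? We answer both questions, allowing an arbitrary predictor distribution and assuming pairwise linearity on all of $\mathbb R^p$.

(a) We determine the structure of pairwise linear models and deduce that joint linear rules have no approximation error. For $s\ge2$ and $p\ge(Ks)^2$, the required sample size is of order $Ks\log p$.

(b) For every $\tau\in(0,1)$, all pairwise voting procedures fail in the worst case with $K^{2-\tau}$ observations, even when $s=2$ and $p$ is polynomial in $K$. No computational assumption is needed.

(c) In the same regime, $K^{2-\tau}$ observations can be used successfully in time $\exp(K^{\tau+o(1)})$. Under a hardness hypothesis stated in Section 3.3, the exponent $\tau$ cannot be reduced.

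Thus joint classification is statistically better by a factor of nearly $K$. Under the hypothesis, no polynomial-time method realizes a polynomial part of that gain in the worst case.

Section 2 presents the structure theorem, the classifier and the minimax rate. Section 3 gives the lower bounds for voting and for computing time. Section 4 concludes, and the proofs are in the Appendices.

## 2. PAIRWISE LINEAR DISCRIMINATION

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)\in\mathbb R^p\times\{1,\dots,K\}$, where $p,K\ge2$. Write $\eta_k(x)=P(Y=k\mid X=x)$ for a version of the posterior defined on all of $\mathbb R^p$. The excess risk of a classifier $f$ is
$$\mathcal E(f)=E\Big\{\max_k\eta_k(X)-\eta_{f(X)}(X)\Big\}.$$
The letter $C$ denotes positive absolute constants.

### 2.1. The Model

The following conditions are used, with $1\le s\le p$.

- **(C1)** (*Pairwise Linearity*) For every $k\ne l$ there is an affine function $g_{kl}\not\equiv0$ such that $\operatorname{sign}\{\eta_k(x)-\eta_l(x)\}=\operatorname{sign}g_{kl}(x)$ for all $x\in\mathbb R^p$.
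- **(C2)** (*Pairwise Sparsity*) Each $g_{kl}$ depends on at most $s$ features.

We call the $g_{kl}$ *contrasts* and take $g_{lk}=-g_{kl}$. Let $\mathcal P=\mathcal P(K,p,s)$ be the set of distributions satisfying both conditions. It contains the pairwise sparse normal model with any nonsingular common covariance. It also contains the pairwise sparse versions of multinomial logistic regression and of the rank-order model of Manski (1975), with any design. Those models supply $K$ scores from the outset, whereas (C1) supplies only $K(K-1)/2$ separate hyperplanes.

**Remark 1—**Imposing (C1) only on the support of $X$ is not enough. Take features $x_k$ and $x_{kl}$, $k<l$. Let $X$ be uniform on the points at which $x_k=x_l=x_{kl}=1$ and all other features vanish. At each such point, give $k$ and $l$ the probabilities $2/3$ and $1/3$ in either order. The contrasts $x_k-x_l\pm x_{kl}$ have the correct signs on the support, yet $K(K-1)/2$ unrelated bits must be learned.

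### 2.2. Rigidity

Call a set $S$ of classes a *module* if, for each $m\notin S$, the contrasts $g_{km}$, $k\in S$, are positive multiples of one another. To an outside class, a module behaves like a single class.

**Theorem 1—**Under (C1), at least one of the following holds.

1. There is a module $S$ with $2\le|S|\le K-1$.
2. The contrasts span a linear space of dimension at most two.
3. There are affine functions $v_1,\dots,v_K$ such that $v_k-v_l$ is a positive multiple of $g_{kl}$ for every $k\ne l$.

In the first case the theorem applies again, both inside $S$ and after contracting $S$ to one class. Every pairwise linear model is therefore a hierarchy whose pieces are either planar or jointly linear.

For a set $J$ of classes, let $\mathcal F_J$ consist of the classifiers
$$x\mapsto\arg\max_{k\in J}u_k(x),$$
with ties going to the smallest index. Here the $u_k$ are affine, and there must be a spanning tree on $J$ such that $u_k-u_l$ depends on at most $2s$ features for each edge $\{k,l\}$.

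**Corollary 1—**Assume (C1) and (C2). For every nonempty $J$ and every $\varepsilon>0$, there is $f\in\mathcal F_J$ such that $\eta_{f(X)}(X)=\max_{k\in J}\eta_k(X)$ with probability at least $1-\varepsilon$.

Both results are proved in Appendix A.

**Remark 2—**Gilboa and Schmeidler (2003) derived joint linear scores from pairwise linear comparisons on an orthant. They assumed that every four alternatives appear in all 24 orders. O'Callaghan (2019) weakened this diversity axiom while adding another. Sinha (2004) characterized limits of the directions between points by one condition on triples and one on quadruples. Theorem 1 uses all of $\mathbb R^p$, but needs no diversity and no condition on quadruples. This matters here because sparse contrasts are often linearly dependent.

### 2.3. A Blockwise Tournament

Fix an integer $1\le t\le\lceil K/2\rceil$. Split the classes into $G=\lceil K/t\rceil$ blocks of size at most $t$. Enter the blocks in a knockout tournament with $D=\lceil\log_2G\rceil$ rounds, giving byes where needed.

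The tournament is played anew for each input $x$. When blocks $B$ and $B'$ meet, a classifier $\hat f_J\in\mathcal F_J$, with $J=B\cup B'$, is evaluated at $x$. The block containing the predicted class advances. The class predicted in the final is the output $\hat f^{(t)}(x)$.

The classifiers are trained round by round on disjoint subsamples of sizes
$$n_h=\lfloor2^{(h-D)/2}n/4\rfloor,\qquad h=1,\dots,D.$$
Suppose that $B$ and $B'$ can meet in round $h$. From the $h$th subsample, keep the observations for which $Y_i\in J$ and the two blocks do meet on input $X_i$. Then $\hat f_J$ minimizes the number of errors on these observations over $\mathcal F_J$.

The choice $t=1$ uses only two-class fits, and $t=\lceil K/2\rceil$ is a single joint fit. Training each round on the outcome of earlier rounds is the filter tree idea of Beygelzimer, Langford and Ravikumar (2009).

### 2.4. Theoretical Properties

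**Theorem 2—**For every $1\le t\le\lceil K/2\rceil$,
$$\sup_{P\in\mathcal P}E\,\mathcal E(\hat f^{(t)})\le C\left\{\frac{K^2s\log(pK)}{tn}\right\}^{1/2}.\tag{2.1}$$
For rational data, $\hat f^{(t)}$ can be computed in time $(npK)^{Cst}$ times a polynomial in the bit length of the data. Moreover, if $s\ge2$ and $p\ge(Ks)^2$, then
$$\inf_{\hat f}\sup_{P\in\mathcal P}E\,\mathcal E(\hat f)\asymp\min\left\{1,\Big(\frac{Ks\log p}{n}\Big)^{1/2}\right\},\tag{2.2}$$
with absolute constants. The infimum is over all procedures.

The proof is in Appendix B. By (2.2), the average number of observations needed per class is of order $s\log p$, as in a single two-class problem. No condition on the covariance, the class probabilities or the signal strength is involved.

## 3. LIMITS OF PAIRWISE AND FAST METHODS

### 3.1. A Hard Model

In the following model each class has one relevant feature, whose position is unknown. Fix an integer $c\ge1$, a noise rate $0\le\mu<1/2$ and a prime $Q\in[K^3,2K^3]$. Let $\mathbb F$ be the field of integers modulo $Q$, and let $[z]\in\{0,\dots,Q-1\}$ denote the residue of $z$.

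The parameter is $\theta=(\theta_1,\dots,\theta_K)$, with $\theta_k\in\mathbb F^c$. To generate an *equation*, draw an ordered pair of distinct classes $(k,l)$ and vectors $a,a'\in\mathbb F^c$, independently and uniformly, and set
$$b=a^\top\theta_k-a'^\top\theta_l+e.\tag{3.1}$$
The independent noise $e$ is zero with probability $1-\mu$ and is otherwise uniform on $\mathbb F\setminus\{0\}$. We write a system of independent equations as $\mathbf b=M\theta+\mathbf e$.

An equation is converted to an observation without using $\theta$. Index $KQ^c$ features by the pairs $(j,\alpha)$, where $j$ is a class and $\alpha\in\mathbb F^c$. Draw $r\in\mathbb F$ and $\sigma\in\{-1,1\}$ independently and uniformly, and set
$$X_{(k,\alpha)}=1+[a^\top\alpha+r],\qquad X_{(l,\alpha)}=1+[a'^\top\alpha+r+b-\sigma].\tag{3.2}$$
All other features, including any added to increase $p$, are zero. The label is $k$ if $\sigma=1$ and $l$ otherwise.

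When $e=0$, the label maximizes $u_j(X)=X_{(j,\theta_j)}$, apart from a rare wrap-around modulo $Q$. Hiding a threshold rule in modular equations is in the spirit of Diakonikolas, Kane, Manurangsi and Ren (2022).

### 3.2. Pairwise Voting

A *pairwise voting procedure* trains a rule $\mathbb R^p\to\{k,l\}$ for each pair, using only the observations labeled $k$ or $l$. It predicts the class with the most votes and breaks ties by a fixed order. The rules may be nonlinear, and their training may take unlimited time.

**Theorem 3—**For each $\tau\in(0,1)$ there is a constant $A$ with the following property. If $p\ge K^A$ and $n\le K^{2-\tau}$, then, as $K\to\infty$, uniformly over pairwise voting procedures $\hat f$,
$$\sup_{P\in\mathcal P(K,p,2)}E\,\mathcal E(\hat f)\ge1/2-o(1).$$

The proof is in Appendix C. For comparison, when $p=K^A$ the joint classifier is uniformly consistent once $n/(K\log K)\to\infty$. The distributions in the proof have Bayes error tending to zero and a jointly linear Bayes rule. The failure therefore cannot be attributed to label noise or to a poor choice of two-class method.

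### 3.3. Computing Time

Theorem 3 does not cover methods that share information between pairs, for example through the pooled covariance estimate of Pan, Wang and Li (2016). To treat all fast methods, we use the following unproved hypothesis.

- **(H)** (*Hardness of Sparse Noisy Equations*) Let $\mu=1/10$. For all $0<\delta<\tau<1$ there is a constant $c$ such that the following holds for $\lfloor K^{2-\tau}\rfloor+1$ equations and uniform $\theta$. Circuits of size $\exp(K^{\tau-\delta})$ have advantage $o(1)$ in distinguishing $(M,M\theta+\mathbf e)$ from $(M,\mathbf b')$, where $\mathbf b'$ is uniform and independent of $M$.

**Remark 3—**Applebaum, Damgård, Ishai, Nielsen and Zichron (2017) proposed a general assumption for prime-field matrices with boundedly many nonzero entries per row. It says that such a distinction requires circuits of size exponential in the smallest number of linearly dependent rows. By Lemma 3 below, (H) is an instance of that assumption for one random ensemble. Błasiok, Lou, Rosen and Sudan (2026) refuted a related conjecture using structured binary matrices with growing row weight. Their construction does not cover this ensemble.

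**Theorem 4—**Assume (H), and let $0<\delta<\tau<1$. There is an integer $A$ such that, for $p=K^A$ and $n\le K^{2-\tau}$, every procedure $\hat f$ that trains and predicts in time $\exp(K^{\tau-\delta})$ satisfies
$$\sup_{P\in\mathcal P(K,p,2)}E\,\mathcal E(\hat f)\ge2/5-o(1).$$

The proof is in Appendix D. The exponent is sharp. Take $n=\lfloor K^{2-\tau}\rfloor$, $\tau+\delta<1$ and $t=\lceil K^{\tau+\delta/2}\rceil$. Then the bound (2.1) tends to zero, and the computing time is at most $\exp(K^{\tau+\delta})$ for large $K$.

Under (H), for $s=2$ and polynomially large $p$, sample size and computing time $T$ therefore trade off along
$$n\log T=K^{2+o(1)}.$$
In particular, the two-class tournament $t=1$ has the best exponent of $K$ among polynomial-time methods. An earlier conditional gap of this kind, for two classes and sparse inputs, is due to Daniely, Linial and Shalev-Shwartz (2013).

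## 4. CONCLUDING REMARKS

Pairwise linearity on $\mathbb R^p$ is enough to justify a joint linear classifier, and it makes the required sample size linear in $K$. Pairwise voting can need nearly $K$ times as many observations. Under (H), so can every polynomial-time method. In the distribution-free model, the expectation of Pan, Wang and Li (2016) thus fails statistically, while a computational version of it holds under (H).

The lower bounds are worst-case statements. They use discrete predictors far from normal, so they do not conflict with results for well-conditioned normal models. Three questions remain open here: whether the rate (2.2) persists when (C1) holds only on a bounded convex set, whether (H) can be replaced by a more widely studied hypothesis, and which conditions on the predictor remove the gap.

## Appendix A. Proofs of Theorem 1 and Corollary 1

Suppose that alternatives 1 and 2 fail. We derive alternative 3 in five steps. Contrasts are regarded as vectors in the space $\mathcal A$ of affine functions, and $g\parallel g'$ means that $g$ and $g'$ are proportional.

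### Step 1: Triples

By (C1), the functions $g_{kl},g_{lm},g_{mk}$ are never all positive and never all negative. Their homogeneous extensions to $\mathbb R^{p+1}$ are therefore never all positive. Indeed, such a point could be perturbed to have a nonzero homogenizing coordinate and then rescaled. Gordan's theorem of the alternative gives $\alpha,\beta,\gamma\ge0$, not all zero, with
$$\alpha g_{kl}+\beta g_{lm}+\gamma g_{mk}=0.\tag{A.1}$$

Let $V$ be a subspace of $\mathcal A$. If $g_{km},g_{lm}\in V$ and $g_{kl}\notin V$, then $\alpha=0$, and so
$$g_{km}\text{ is a positive multiple of }g_{lm}.\tag{A.2}$$

Let $\Gamma_V$ be the graph joining $k$ and $l$ when $g_{kl}\notin V$. Applying (A.2) along paths shows that, for any set $S$, each component of the induced graph $\Gamma_V[S]$ is a module of the system restricted to $S$. If $\dim V\le2$, then $\Gamma_V$ has an edge because alternative 2 fails. Since alternative 1 also fails,
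$$\Gamma_V\text{ is connected whenever }\dim V\le2.\tag{A.3}$$

### Step 2: An Ordering of the Classes

Call a triple *proper* if no two of its contrasts are proportional. Gallai's theorem (Gallai, 1967; Gyárfás and Simonyi, 2004) concerns an edge-colored complete graph with no three-colored triangle. It states that the vertices can be split into at least two parts with at most two colors on the edges between parts.

Color $\{k,l\}$ by the line $\mathbb Rg_{kl}$. If there were no proper triple, these colors would span a space $V$ violating (A.3). So a proper triple exists. Label it $1,2,3$.

Since alternative 1 fails, we can label the remaining classes successively so that, for each $m\ge4$, the contrasts $g_{km}$, $k<m$, are not all positive multiples of one another. We claim that any such ordering satisfies
$$\text{for each }m\ge4\text{ there are }i,i'<m\text{ with }g_{im}\nparallel g_{i'm}.\tag{A.4}$$

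Suppose instead that $g_{km}=\lambda_kh$ for all $k<m$. At most one contrast of $\{1,2,3\}$ is proportional to $h$. By (A.2) with $V=\mathbb Rh$, the numbers $\lambda_1,\lambda_2,\lambda_3$ have the same sign, say positive. Let $j$ be the first index with $\lambda_j<0$, so that $4\le j<m$.

For $k<j$, we have $\eta_k>\eta_m>\eta_j$ where $h>0$, and the reverse inequalities where $h<0$. The affine function $g_{kj}$ thus has the sign of $h$ wherever $h\ne0$, so it is a positive multiple of $h$. As this holds for all $k<j$, it contradicts the construction of the ordering.

### Step 3: Placements

A *placement* of $S$ is a family $v_k\in\mathcal A$, $k\in S$, with $v_k-v_l\in\mathbb Rg_{kl}$ for all $k\ne l$. For a proper triple, all coefficients in (A.1) are positive, so the triple has an affinely independent placement.

Given a placement of $S$ and a class $m\notin S$, consider the lines
$$L_k=v_k+\mathbb Rg_{km},\qquad k\in S.$$
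A point common to these lines extends the placement to $m$.

By (A.1), any two of the lines are coplanar, so they meet in the projective completion of $\mathcal A$. It is classical that pairwise meeting projective lines are all coplanar or all concurrent. Hence
$$\text{the }L_k\text{ lie in one plane, are all parallel, or have a common point.}\tag{A.5}$$

### Step 4: Some Four Classes Have an Affinely Independent Placement

Suppose not. Let $V$ be the two-dimensional span of the contrasts of $\{1,2,3\}$. We first show the following.

(∗) If $\{k,l,j\}$ is proper, its contrasts span $V$, and $g_{km},g_{lm}\notin V$, then $g_{km}\parallel g_{lm}\parallel g_{jm}$.

Place the triple as a triangle in a plane $\Pi$ parallel to $V$. The lines $L_k$ and $L_l$ meet $\Pi$ only at the distinct points $v_k$ and $v_l$. The three lines are not coplanar, since their plane would have to be $\Pi$. A common point would lie outside $\Pi$ and give an affinely independent placement of four classes. So (A.5) proves (∗).

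By (A.3), there is a least $m$ such that two of $1,2,3$ are connected in $\Gamma_V[\{1,\dots,m\}]$. We have $m\ge4$, and we may suppose that the two classes are $1$ and $2$.

In the rest of this step, components refer to $\Gamma_V[\{1,\dots,m-1\}]$. The classes $1,2,3$ lie in different components. By Step 1, any choice of one class from each of these components is a proper triple whose contrasts span $V$.

There are $k$ and $l$ in the components of $1$ and $2$, respectively, with $g_{km},g_{lm}\notin V$. Apply (∗) in turn to $\{k,l,3\}$, $\{1,l,3\}$ and $\{1,2,3\}$. This shows that $g_{1m},g_{2m},g_{3m}$ are proportional to a single $h\notin V$.

We now prove by induction that $g_{jm}\parallel h$ for $4\le j<m$. Let $j_0$ be the least member of the component of $j$. If $j_0\le3$, let $i,i'$ be the other two members of $\{1,2,3\}$. Otherwise, take $i,i'<j_0$ from (A.4).

In both cases $i$ and $i'$ are smaller than $j$ and lie outside its component. Therefore $g_{ij}\parallel g_{ij_0}$ and $g_{i'j}\parallel g_{i'j_0}$, and $g_{ij},g_{i'j}$ are linearly independent members of $V$. Since $g_{im}\parallel h$ and $g_{i'm}\parallel h$, relation (A.1) gives
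$$g_{jm}\in\operatorname{span}(h,g_{ij})\cap\operatorname{span}(h,g_{i'j})=\mathbb Rh.$$
Thus all $g_{jm}$, $j<m$, are proportional, which contradicts (A.4).

### Step 5: Extension and Signs

Start a new ordering, as in Step 2, with four classes that have an affinely independent placement $v_1,\dots,v_4$. Add the other classes in order. At each stage, the lines in (A.5) are not coplanar because they contain $v_1,\dots,v_4$. They are not all parallel, by (A.4). The placement therefore extends to all classes. Write $v_k-v_l=\lambda_{kl}g_{kl}$, with $\lambda_{kl}=\lambda_{lk}$.

If $v_k,v_l,v_m$ are not collinear, their contrasts satisfy only one linear relation up to scale. By (A.1), $\lambda_{kl},\lambda_{lm},\lambda_{mk}$ then have the same sign. The six coefficients among $1,\dots,4$ thus share a sign, which we make positive by negating all $v_k$ if necessary.

Now let $v_k\ne v_l$. Choose $i\le4$ with $v_i$ off the line through $v_k$ and $v_l$. Then choose $j\le4$ with $v_j$ off the line through $v_k$ and $v_i$. The coefficients $\lambda_{kl},\lambda_{ki},\lambda_{ij}$ share a sign, so $\lambda_{kl}>0$.

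It follows that each level set of $k\mapsto v_k$ is a module. No level set contains all classes, so each is a singleton. This is alternative 3. ∎

### Proof of Corollary 1

Call $x$ *generic* if no contrast vanishes there. At a generic point, $J$ has a unique most probable class, its *winner*. Fix a nonempty compact set $\Omega$ of generic points. We construct scores admissible for $\mathcal F_J$ whose unique maximizer on $\Omega$ is the winner.

We use induction on $|J|$, the case $|J|=1$ being trivial. The proof of Theorem 1 applies to any set $J$ of at least two classes. Under alternative 3, take $u_k=v_k$.

Under alternative 1, fix $\rho\in S$. By induction, take scores $u'$ for $(J\setminus S)\cup\{\rho\}$ and $u''$ for $S$. The winner of $J$ is the winner of the first set unless that is $\rho$, in which case it is the winner of $S$. Set
$$u_k=u'_k\quad(k\notin S),\qquad u_k=u'_\rho+\epsilon(u''_k-u''_\rho)\quad(k\in S).$$
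By compactness, a small $\epsilon>0$ works. The union of the two spanning trees is the required tree. Daniely, Sabato and Shalev-Shwartz (2012) similarly embedded tree classifiers in joint linear rules.

Under alternative 2, write $g_{kl}=\psi_{kl}\circ\phi$. Here $\phi:\mathbb R^p\to\mathbb R^2$ consists of two contrasts that span the rest, and the $\psi_{kl}=-\psi_{lk}$ are linear. The sets $W_k=\{y:\psi_{kl}(y)>0\text{ for all }l\ne k\}$ are disjoint open convex cones covering $\phi(\Omega)$.

Each nonempty $\phi(\Omega)\cap W_k$ is compact. It therefore lies in the interior of a closed sector of angle less than $\pi$ contained in $W_k\cup\{0\}$. Add further sectors of angle less than $\pi$ to tile the plane. The unit vectors on their boundary rays are the vertices of a convex polygon around the origin.

To each sector attach the linear form equal to one on its edge of the polygon. In the interior of a sector, its own form strictly exceeds the others. Let $u_k$ be the form of the sector of $k$, composed with $\phi$. A class that never wins on $\Omega$ receives the score of some winning class minus one. All scores use only the at most $2s$ features of $\phi$. This completes the induction.

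Finally, choose $z\in\mathbb R^p$ along which every nonconstant contrast has nonzero slope. For each $x$ and all sufficiently small $\delta>0$, the point $x+\delta z$ is generic and its winner maximizes $\eta_k(x)$ over $J$. Choose $\delta$, and then $\Omega$, so that with probability at least $1-\varepsilon$ this holds for $X$ and $X+\delta z\in\Omega$. The scores $u_k(x+\delta z)$ prove the corollary. ∎

## Appendix B. Proof of Theorem 2

### Step 1: Complexity and Computation

Let $|J|=j\le2t$. There are at most $j^jp^{2sj}$ choices of a spanning tree and of feature sets for its edges. For each choice, the score differences are linear in at most $3sj$ parameters. The predictions at $N$ points are determined by the signs of at most $Nj^2$ linear forms in those parameters.

Any $m$ linear forms on $\mathbb R^d$ have at most $(2m+1)^d$ sign vectors. So $\mathcal F_J$ has at most
$$j^jp^{2sj}(2Nj^2+1)^{3sj}$$
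prediction vectors on $N$ points. Since $sj\le pK$, the sets $\{(x,y):f(x)\ne y\}$, $f\in\mathcal F_J$, have VC dimension at most $V=Cst\log(pK)$.

The sign vectors can be listed by adding one form at a time and testing each extension by linear programming. There are at most $K^2$ fits, so the stated computing time follows.

### Step 2: The Upper Bound

For a match on the classes $J$, define the loss $\ell_J(x)=\max_{k\in J}\eta_k(x)-\eta_{\hat f_J(x)}(x)$. Consider any part of the tournament, and compare its most probable class with the most probable class in its winning block. By induction over rounds, the difference in probability is at most the sum of the losses in that part. Hence
$$\mathcal E(\hat f^{(t)})\le\sum_JE_X\{\ell_J(X)I(X\in A_J)\},\tag{B.1}$$
where $A_J$ is the set of inputs on which the two blocks of $J$ meet.

Fix round $h$ and condition on the earlier subsamples. Let $q_J=P(X\in A_J,Y\in J)$. These events are disjoint within a round, so $\sum_Jq_J\le1$. There are at most $G2^h$ possible matches in the round.

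The term for $J$ in (B.1) equals $q_J$ times the excess risk of $\hat f_J$ conditional on $\{X\in A_J,Y\in J\}$. By Corollary 1, $\mathcal F_J$ has zero approximation error for this conditional distribution.

Empirical risk minimization on $N$ observations has expected estimation error at most $C\{V/(N+1)\}^{1/2}$ (Devroye and Lugosi, 2001, Chapters 3–4). Here $N$ is binomial with parameters $n_h$ and $q_J$, so $E(N+1)^{-1}\le\{(n_h+1)q_J\}^{-1}$. By the Jensen and Cauchy–Schwarz inequalities, round $h$ contributes at most
$$C\sum_J\Big(\frac{q_JV}{n_h+1}\Big)^{1/2}\le C\Big(\frac{G2^hV}{n_h+1}\Big)^{1/2}\le C\Big(\frac{G^2V}{n}\Big)^{1/2}2^{(h-D)/4}.$$
Summing over $h$ and using $G\le2K/t$ proves (2.1). Taking $t=\lceil K/2\rceil$ gives the upper bound in (2.2).

### Step 3: The Lower Bound

**Lemma 1.** Let $u_1,\dots,u_K$ be distinct affine functions whose pairwise differences use at most $s$ features. Suppose that $X$ has finite support, on which $u_k(x)\ge u_l(x)$ implies $\eta_k(x)\ge\eta_l(x)$. Then the distribution is a total variation limit of members of $\mathcal P$.

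*Proof.* Let $\pi_k=\exp(u_k)/\sum_l\exp(u_l)$. Use the posterior $(1-\varepsilon)\eta+\varepsilon\pi$ on the support and $\pi$ elsewhere. It satisfies (C1) and (C2) with $g_{kl}=u_k-u_l$. Let $\varepsilon\to0$. ∎

For fixed $n$, expected excess risk is continuous in total variation. These limits may therefore be used in lower bounds over $\mathcal P$.

Put $K'=\lfloor K/2\rfloor$, $s'=\lfloor s/2\rfloor$ and $\nu=\lfloor\log_2\sqrt p\rfloor$. For each $i\le K'$, reserve one anchor feature and $s'$ groups of features, each group indexed by $\{0,1\}^\nu$. This uses at most $Ks\sqrt p\le p$ features.

Given vectors $\omega_{ir}\in\{0,1\}^\nu$, let $u_{2i-1}$ be the $i$th anchor. Let $u_{2i}$ be the sum over $r\le s'$ of feature $\omega_{ir}$ of group $(i,r)$. If $K$ is odd, let $u_K=0$.

For $j\le\nu$, define the point $x_{irj}$ as follows. Its $i$th anchor equals $3$, feature $\alpha$ of group $(i,r)$ equals $2+2\alpha_j$, and all other features vanish. At this point $u_{2i-1}=3$, $u_{2i}=2+2\omega_{irj}$, and the other scores are zero.

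Let $X$ be uniform on these $d=K's'\nu$ points. Give the two highest-scoring classes the probabilities $(1+\gamma)/2$ and $(1-\gamma)/2$, in order of score, where $\gamma=\frac14\min\{1,(d/n)^{1/2}\}$. Lemma 1 applies.

Changing one bit $\omega_{irj}$ changes the posterior only at $x_{irj}$. The Kullback–Leibler divergence between the two sample laws is at most $3n\gamma^2/d\le3/16$, so their total variation distance is below $1/2$. A wrong prediction at one point costs at least $\gamma/d$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives a worst-case excess risk of at least $\gamma/4$. Since $d\asymp Ks\log p$, this proves (2.2). ∎

## Appendix C. Proof of Theorem 3

We need three lemmas.

**Lemma 2.** For every $\theta$, the law of the observation (3.2) is within total variation distance $2/Q$ of a law $P_\theta$ that satisfies Lemma 1 with $s=2$. The Bayes error of $P_\theta$ is at most $\mu+2/Q$.

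*Proof.* The predictor is a function of $Z=(k,l,a,a',r,b-\sigma)$. Put $\Delta=u_k(X)-u_l(X)$, so that $\Delta\equiv\sigma-e$ modulo $Q$. Given $Z$, the probabilities of $\sigma=\pm1$ are proportional to the probabilities that the noise takes the values $\pm1-\Delta$.

If $\Delta=\pm1$, the class with the higher score is thus more probable. If $\Delta\not\equiv\pm1$ modulo $Q$, the two classes are equally probable. All other classes have lower scores, equal to zero, and probability zero.

The remaining case is $|\Delta|=Q-1$. It has probability at most $2/Q$, because $u_k(X)$ is uniform on $\{1,\dots,Q\}$. Define $P_\theta$ by redrawing the label uniformly from $\{k,l\}$ in this case. The ordering required by Lemma 1 then holds given $Z$, and hence given $X$. The highest score is correct whenever $e=0$ and $|\Delta|\ne Q-1$. ∎

**Lemma 3.** Let $0<\delta<\tau<1$ and $c\ge8/\delta$, and let $M$ have $m\le2K^{2-\tau}$ rows. Fix an integer $w$. With probability tending to one:

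1. any $K^{\tau-\delta}$ or fewer rows are linearly independent;
2. for every set $W$ of at most $w$ classes, the rows involving a class of $W$ are linearly independent.

*Proof.* For a set $R$ of rows, let $v(R)$ be the number of classes involved. For $j\le K^{\tau-\delta}$, the probability that some $j$ rows involve at most $4j/c$ classes is at most
$$(3m/j)^jK^{4j/c}(j/K)^{2j}\le(6K^{-\delta/2})^j.$$
Summing over $j$ shows that, with probability tending to one,
$$v(R)\ge4|R|/c\quad\text{whenever }|R|\le K^{\tau-\delta}.\tag{C.1}$$

Next condition on the pairs of classes. A fixed vector $y$ with support $R$ satisfies $y^\top M=0$ with probability $Q^{-cv(R)}$. There are at most $(mQ)^j$ vectors with support size $j$, and $\sum_{j\ge1}(m/Q)^j\to0$. So, with probability tending to one,
$$\text{no linear dependence has support }R\text{ with }v(R)\ge2|R|/c.\tag{C.2}$$
Together, (C.1) and (C.2) give part 1.

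For part 2, let $R$ be a nonempty set of rows involving $W$. Let $W'\subset W$ be the classes of $W$ that occur in $R$, and put $w'=|W'|$. Split the other classes occurring in $R$ into at most $v(R)/w'$ groups of size at most $w'$, using one empty group if there are none.

Each row of $R$ has both its classes in the union of $W'$ and one group. Such a union has at most $2w'$ classes. For large $K$, (C.1) shows that it contains at most $cw'/2$ rows. Hence $|R|\le cv(R)/2$, and (C.2) applies. ∎

The next lemma is a simple form of the principle that bounded independence fools threshold functions (Diakonikolas et al., 2010).

**Lemma 4.** There are numbers $\varepsilon_w\to0$ with the following property. Let $S$ be a finite sum of $w$-wise independent variables with values in $\{-1,0,1\}$. Let $S'$ be the sum of independent variables with the same marginals. Then $\sup_z|P(S\le z)-P(S'\le z)|\le\varepsilon_w$.

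*Proof.* Otherwise there are examples with $w\to\infty$ and distance bounded away from zero. The first $w$ moments of $S$ and $S'$ agree. Also,
$$E\exp\{\lambda(S'-ES')\}\le\exp\{\lambda^2\operatorname{var}(S')\}\quad\text{for }|\lambda|\le1/2.\tag{C.3}$$

Suppose that the variance tends to infinity along a subsequence. The standardized $S'$ then converges to the standard normal law, with all moments by (C.3). By the method of moments, so does the standardized $S$. Both distribution functions converge uniformly, a contradiction.

If the variance is bounded, subtract $\lfloor ES'\rfloor$ from both sums. By (C.3), a subsequence of the shifted $S'$ converges, with all moments, to a law on the integers with a finite exponential moment. This law is determined by its moments, so the shifted $S$ has the same limit. On the integers, weak convergence implies convergence in total variation, again a contradiction. ∎

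We now prove the theorem. Take $\mu=0$, $\delta=\tau/2$ and $c=\lceil8/\delta\rceil$, and choose $A$ with $KQ^c\le K^A$. Draw $\theta$ uniformly. Use (3.2) to generate a test observation, indexed by $0$, and $n$ training observations.

Fix $w$. Condition on the pairs of classes, on $M$, on all shifts $r_i$, and on the training signs $\sigma_1,\dots,\sigma_n$. We may assume that Lemma 3(2) holds for sets of $w+2$ classes. The remaining randomness is in $\theta$ and $\sigma_0$.

Let $(k,l)$ be the test pair. Let $\mathbf b_j$ collect the right-hand sides of the training equations labeled $j$. The data of class $j$ are a function of $\mathbf b_j$, and $X_0$ is a function of $b_0-\sigma_0$.

Linearly independent rows have independent uniform right-hand sides. Therefore, for any set $W$ of at most $w+2$ classes containing $k$ and $l$, the variables
$$\sigma_0,\qquad b_0-\sigma_0,\qquad\mathbf b_j\quad(j\in W)$$
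are mutually independent.

Condition further on $(b_0-\sigma_0,\mathbf b_k,\mathbf b_l)$. The sign $\sigma_0$ remains uniform, and the vote between $k$ and $l$ is now fixed. The rest of the difference between their vote totals is
$$S=\sum_{j\ne k,l}\{I(k\text{ beats }j)-I(l\text{ beats }j)\}.$$
The $j$th summand is a function of $\mathbf b_j$ alone. Given either value of $\sigma_0$, the summands are $w$-wise independent, and their marginals do not depend on that value.

Let $F$ be the event that $k$ finishes ahead of $l$ after tie-breaking. It is a threshold event for $S$. By Lemma 4, its probabilities under the two values of $\sigma_0$ differ by at most $2\varepsilon_w$. The probability of a correct prediction is thus at most
$$\tfrac12P(F\mid\sigma_0=1)+\tfrac12P(F^c\mid\sigma_0=-1)\le\tfrac12+\varepsilon_w.$$

By Lemma 2, replacing all observations by draws from $P_\theta$ changes the unconditional probability by at most $2(n+1)/Q=o(1)$. The Bayes error of $P_\theta$ is at most $2/Q$. The excess risk averaged over $\theta$ is therefore at least $1/2-\varepsilon_w-o(1)$, uniformly over procedures. Apply Lemma 1 and let $w\to\infty$. ∎

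## Appendix D. Proof of Theorem 4

Take $c$ from (H) with $\delta/2$ in place of $\delta$, and choose an integer $A$ with $KQ^c\le K^A$. Given a system $(M,\mathbf b)$, convert $n+1$ equations to observations by (3.2). Train the procedure on $n$ of them, and accept if it predicts the remaining label correctly.

The conversion takes time polynomial in $K$, and the features are integers of $O(\log K)$ bits. For large $K$, this test is a randomized circuit of size at most $\exp(K^{\tau-\delta/2})$. Its random bits can be fixed without reducing its advantage.

If $\mathbf b$ is uniform, then $\sigma_0$ is independent of the training data, the test pair and $X_0$ jointly. The test then accepts with probability at most $1/2$.

If $\mathbf b=M\theta+\mathbf e$, Lemmas 1 and 2 show that it accepts with probability at least
$$\frac9{10}-\frac{2(n+2)}Q-\sup_{P\in\mathcal P(K,p,2)}E\,\mathcal E(\hat f).$$
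By (H), the two acceptance probabilities differ by $o(1)$. The theorem follows. ∎

## References

Abramovich F, Grinshtein V, Levy T. Multiclass classification by sparse multinomial logistic regression. IEEE Transactions on Information Theory. 2021; 67:4637–4646.

Abramovich F, Pensky M. Classification with many classes: challenges and pluses. Journal of Multivariate Analysis. 2019; 174:104536.

Applebaum B, Damgård I, Ishai Y, Nielsen M, Zichron L. Secure arithmetic computation with constant computational overhead. CRYPTO. 2017.

Beygelzimer A, Langford J, Ravikumar P. Error-correcting tournaments. Algorithmic Learning Theory. 2009.

Bing X, Li B, Wegkamp M. A new regression lens on multi-class classification. 2024. arXiv:2402.14260.

Błasiok J, Lou P, Rosen A, Sudan M. Expanders meet Reed–Muller: easy instances of noisy k-XOR. 2026. arXiv:2604.04188.

Cai TT, Zhang L. High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. Journal of the Royal Statistical Society, Series B. 2019; 81:675–705.

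Daniely A, Linial N, Shalev-Shwartz S. More data speeds up training time in learning halfspaces over sparse vectors. Advances in Neural Information Processing Systems. 2013.

Daniely A, Sabato S, Shalev-Shwartz S. Multiclass learning approaches: a theoretical comparison with implications. Advances in Neural Information Processing Systems. 2012.

Devroye L, Lugosi G. Combinatorial Methods in Density Estimation. New York: Springer; 2001.

Diakonikolas I, Gopalan P, Jaiswal R, Servedio RA, Viola E. Bounded independence fools halfspaces. SIAM Journal on Computing. 2010; 39:3441–3462.

Diakonikolas I, Iakovidis G, Ma M. Polynomial-time robust multiclass linear classification under Gaussian marginals. 2026. arXiv:2605.21428.

Diakonikolas I, Kane DM, Manurangsi P, Ren L. Cryptographic hardness of learning halfspaces with Massart noise. Advances in Neural Information Processing Systems. 2022.

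Gallai T. Transitiv orientierbare Graphen. Acta Mathematica Academiae Scientiarum Hungaricae. 1967; 18:25–66.

Gilboa I, Schmeidler D. Inductive inference: an axiomatic approach. Econometrica. 2003; 71:1–26.

Gyárfás A, Simonyi G. Edge colorings of complete graphs without tricolored triangles. Journal of Graph Theory. 2004; 46:211–216.

Manski CF. Maximum score estimation of the stochastic utility model of choice. Journal of Econometrics. 1975; 3:205–228.

O'Callaghan PH. Second-order inductive inference: an axiomatic approach. 2019. arXiv:1904.02934.

Pan R, Wang H, Li R. Ultrahigh-dimensional multiclass linear discriminant analysis by pairwise sure independence screening. Journal of the American Statistical Association. 2016; 111:169–179.

Sinha DP. Manifold-theoretic compactifications of configuration spaces. Selecta Mathematica. 2004; 10:391–428.

Tsybakov AB. Introduction to Nonparametric Estimation. New York: Springer; 2009.
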